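# The limits of Hannan consistency under partial monitoring with unknown observation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with finitely many experts when the loss of the chosen expert is revealed with probability $\varepsilon_t$ and the average squared losses grow at most like $n^\nu$, $0\le\nu<1$. For known $\varepsilon_t$ of order $t^{-\beta}$, Allenberg, Auer, Györfi and Ottucsák proved Hannan consistency if $3\nu/2+\beta<1$. We determine how far both the growth condition and the knowledge of $\varepsilon_t$ can be relaxed. Let the rates be fixed in advance but unknown, with $t^{-\beta}\le\varepsilon_t\le t^{-\alpha}$, and let the total decrease of $1/\varepsilon_t$ up to time $n$ be bounded by a known nondecreasing function $\Delta(n)$. For $0<\alpha<\beta<1$, Hannan consistency is achievable if and only if $\nu+\beta<1$ and $\Delta(n)=o(n^{1-\nu}\ln n)$. For $\alpha=0$ the logarithm disappears. If $\nu=0$ and the rates are within a known constant factor of $t^{-\beta}$, the exact condition is $\Delta(n)\le n^{1+o(1)}$. The lower bounds hold with two experts and deterministic losses, even if an observation reveals the losses of all experts.

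## 1 Introduction

An on-line algorithm repeatedly follows one of several experts and pays that expert's loss. It is Hannan consistent [10] if, almost surely, its average loss is asymptotically no larger than that of the best expert. This is possible with very little feedback. It is enough to see the loss of the chosen expert [3], to see the losses in a few random rounds [4], or even to see only the chosen expert's loss in those rounds [9]. Minimax bounds for these problems with bounded losses are given by Audibert and Bubeck [2].

Allenberg, Auer, Györfi and Ottucsák [1] treated the last problem with unbounded losses. Their bound on the expected regret assumes only that the observation rates satisfy $\varepsilon_t\ge t^{-\beta}$. Their algorithm, however, divides each observed loss by the exact value of $\varepsilon_t$. This value is available when the algorithm tosses the coin itself, as it does in [1]. It is not available when feedback is lost for external reasons, for example when a network drops acknowledgements. The aim of this paper is to find exactly when consistency survives without it.

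The answer depends on how much the mean waiting time $1/\varepsilon_t$ oscillates. For bounded losses one might expect learning to stop once the rate changes substantially between every two observations, which corresponds to a total oscillation of order $n$. This is correct if the rate may jump to one. If the rates stay below $t^{-\alpha}$ for some $0<\alpha<\beta$, the threshold is instead $n\ln n$. At this level we construct, for every algorithm, an example on which consistency fails almost surely. Below it we give a consistent algorithm, which assigns negative weights to some of the observed losses.

Unknown observation probabilities have been studied in other forms. Esposito *et al.* [7] obtain nearly optimal regret when the probabilities are constant in time. Kocák, Neu and Valko [11] allow an unknown, changing rate of side observations, but there the algorithm always sees its own loss, and each round supplies many independent coins with the current rate. Cohen, Hazan and Koren [6] and Resler and Mansour [16] show that unrestricted hidden changes in the feedback mechanism can force linear regret. To our knowledge, the boundary between the constant and the unrestricted case had not been located.

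The logarithmic gain is of the kind known from the estimation of unseen species, see Good and Toulmin [8], Valiant and Valiant [18], Orlitsky, Suresh and Wu [15], and Wu and Yang [20]. The closest statistical work is that of Ma *et al.* [12], who use Chebyshev polynomials for off-policy evaluation when only a lower bound on the sampling probabilities is known. We take from this literature the ideas of matching moments in the lower bound and of using alternating coefficients in the estimate. In those problems the sample is i.i.d. and comes sorted into classes, each with a fixed probability. Here the algorithm is not told which rounds share a rate, the rate may change in every round, and the losses may react to the past.

## 2 Sequential prediction with unknown observation rates

The number of experts $N\ge2$ is fixed. A deterministic sequence of rates $\varepsilon_t\in(0,1]$ is chosen before play and is not shown to the algorithm. In round $t=1,2,\dots$,

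1. the environment chooses losses $\ell_{i,t}\ge0$, $i=1,\dots,N$, which may depend on $(I_s,S_s)_{s<t}$;
2. the algorithm chooses an expert $I_t$, possibly at random, and suffers $\ell_{I_t,t}$;
3. a Bernoulli variable $S_t$ with mean $\varepsilon_t$ is drawn independently of everything so far;
4. the algorithm sees $S_t$. If $S_t=1$, it also receives feedback, and we call round $t$ *observed*.

As in [1], we distinguish two kinds of feedback.

- **Label efficient** (LE): an observed round reveals all $N$ losses.
- **Label efficient bandit** (LE+MAB): an observed round reveals only $\ell_{I_t,t}$.

We prove lower bounds for LE and upper bounds for LE+MAB, so every theorem holds for both. Put
$$\widehat L_n=\sum_{t\le n}\ell_{I_t,t},\qquad L_{i,n}=\sum_{t\le n}\ell_{i,t},\qquad R_n=\widehat L_n-\min_iL_{i,n}.$$
Hannan consistency means that $\limsup_n R_n/n\le0$ almost surely.

Throughout, $0\le\alpha<\beta<1$. Except in Theorem 4, the rates satisfy
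$$t^{-\beta}\le\varepsilon_t\le t^{-\alpha}.\tag{1}$$
Their *oscillation* is
$$D_n=\sum_{t<n}\left(\frac1{\varepsilon_t}-\frac1{\varepsilon_{t+1}}\right)^+ ,$$
which vanishes for nonincreasing rates. Since $1/\varepsilon_t\le n^\beta$ for $t\le n$, the total variation $V$ of $1/\varepsilon_t$ over any interval of rounds within $[1,n]$ satisfies
$$V\le2D_n+n^\beta.\tag{2}$$
To treat both cases of (1) together, let
$$\psi_n=\begin{cases}\ln n&\text{if }\alpha>0,\\ 1&\text{if }\alpha=0.\end{cases}$$

## 3 The algorithm

We replace the unknown factor $1/\varepsilon_t$ by a weight $w_t$ computed from the waiting times that *follow* round $t$. Such a weight is independent of the losses and the action in round $t$.

Fix a horizon $n\ge3$ and divide time into batches $B_b=\{(b-1)H+1,\dots,bH\}$. We call the weights *$(A,H)$-admissible*, where $A\ge1$, if each $w_t$ is a function of $S_{t+1},\dots,S_{t+H}$ and, surely,
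$$\sum_{t\in B_b}S_t|w_t|\le2AH\qquad\text{for every }b.\tag{3}$$

Our main choice is the following. For an integer $d\ge0$ define $a_0,a_1,\dots$ by
$$\sum_{j\ge0}a_j\frac{u^j}{j!}=\frac1{1^2+\dots+(d+1)^2}\left(\sum_{i=0}^d\binom{d+2}{i+2}\frac{(-u)^i}{i!}\right)^2 .\tag{4}$$
Thus $a_j=0$ for $j>2d$. Let $C(t,s)$ be the number of observed rounds strictly between $t$ and $s$. Given a lower bound $\underline\varepsilon$ on the rates, set
$$A=\sum_j|a_j|,\qquad H=\left\lceil\frac2{\underline\varepsilon}\ln\frac{2\cdot4^dAn}{\underline\varepsilon}\right\rceil,\qquad w_t=\sum_{s=t+1}^{t+H}a_{C(t,s)}.\tag{5}$$
Apart from the cutoff at $H$, the weight is $\sum_ja_jG_j$, where $G_0,G_1,\dots$ are the successive waiting times after $t$. For $d=0$ it is $G_0$, as in the geometric resampling of Neu and Bartók [14]. For $d=1$ it is $(9G_0-6G_1+2G_2)/5$.

The rest of the algorithm combines known devices: implicit exploration [13], the linear multiplicative update of [5], and two interleaved copies to absorb the delay [19]. It is shown in Figure 1.

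> **Algorithm Gap**
>
> Parameters: a horizon $n$, $(A,H)$-admissible weights, and $M,\gamma>0$ with $\gamma\sqrt N M\le1$.
>
> Initialization: $\eta=\gamma/(33A^2H\ln^2n)$ and $p_{i,1}=p_{i,2}=1/N$ for all $i$.
>
> For each batch $b=1,2,\dots$
>
> (1) In each round $t\in B_b$, draw $I_t$ from $(p_{1,b},\dots,p_{N,b})$. Write
> $$\bar\ell_{i,t}=\min\{\ell_{i,t},M\},\qquad z_{i,t}=\frac{\bar\ell_{i,t}\,\mathbb I_{\{I_t=i\}}}{p_{i,b}+\gamma\bar\ell_{i,t}}.$$
>
> (2) When batch $b+1$ has ended, compute $\widetilde\ell_{i,b}=\sum_{t\in B_b}S_tw_tz_{i,t}$ and
> $$p_{i,b+2}=p_{i,b}\Big(1+\eta\Big(\sum_jp_{j,b}\widetilde\ell_{j,b}-\widetilde\ell_{i,b}\Big)\Big).$$

**Fig. 1.** Algorithm Gap for LE+MAB with unknown rates

By (3) and $0\le z_{i,t}\le1/\gamma$, every update factor is positive. The update also preserves the sum of the probabilities, so the algorithm is well defined.

## 4 Bounds on the expected regret

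For known rates and $\ell_{i,t}^2\le t^\nu$, Theorem 1 of [1] gives a bound of order $n^{(1+\nu+\beta)/2}$. The next two theorems give the price of not knowing the rates.

**Theorem 1.** *Let $\nu\ge0$. There is $c_1>0$ such that the following holds for all large $n$ and all $D\ge n^{(1+\beta)/2}$. For every algorithm there are rates satisfying (1) with $D_n\le D$, and deterministic losses with $\ell_{i,t}^2\le t^\nu$, for which*
$$\mathbb E R_n\ge c_1n^{\nu/2}\min\{n,\;D/\psi_n\}.$$

**Theorem 2.** *Let $\nu\ge0$ and $\rho>0$. There is $c_2$, depending only on $N,\alpha,\beta,\rho$, such that for every horizon $n\ge3$ some algorithm satisfies*
$$\mathbb E R_n\le c_2n^{\nu/2}\left(n^{(1+\beta)/2+\rho}+D_n/\psi_n\right)$$
*for all rates satisfying (1) and all losses with $\ell_{i,t}^2\le t^\nu$.*

*Remark 1.* Since $R_n\le n^{1+\nu/2}$, the minimax regret under the constraint $D_n\le D$ is of exact order $n^{\nu/2}\min\{n,D/\psi_n\}$ whenever $D\ge n^{(1+\beta)/2+\rho}$. The algorithm does not need to know $D$.

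*Remark 2.* The small-loss bound in Theorem 2 of [1] also depends on knowing the rates. Let $n$ be large and $n^\beta\le B\le n/2$. Lemma 3 below, applied at $\lfloor n/2\rfloor$ with $\mu=B$, gives losses in $\{0,1\}$ and rates with $D_n\le140B\psi_n$ such that every expert loses at most $B$, while the expected regret is at least $B/136$.

For the lower bounds we use the following notation. A *segment* of length $m$ is a random sign $\zeta$ together with a random sequence $(\varepsilon_t,y_t)_{t\le m}$, where $y_t\in\{-1,1\}$. All of it is drawn before play. Its losses are
$$\ell_{1,t}=\frac{1-y_t}2,\qquad \ell_{i,t}=\frac{1+y_t}2\quad(i\ge2).$$
Let $u_t=1$ if $I_t=1$, and $u_t=-1$ otherwise. The regret against expert 1 if $\zeta=1$, and against expert 2 if $\zeta=-1$, equals
$$G=\frac12\sum_{t\le m}(\zeta-u_t)y_t\in[-m,m].$$
The segment is *$\kappa$-hard* if $\mathbb EG\ge\kappa m$ for every algorithm with LE feedback. In all our segments $\zeta$ is uniform.

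**Lemma 1.** *Let $x_0,\dots,x_r$ be distinct points of $[1,X]$, and let $0<\varepsilon\le1/X$. Put*
$$\sigma_k=\prod_{l\ne k}\frac{x_l}{x_l-x_k},\qquad Z=\sum_k|\sigma_k|.$$
*Suppose that the positive integers $h,K$ satisfy*
$$h\varepsilon\sum_k|\sigma_k|x_k\le\frac18,\qquad K\sum_{l>r}\frac{(2h\varepsilon X)^l}{l!}\le\frac14.\tag{6}$$
*Then there is a $1/(4Z)$-hard segment made of $K$ blocks of length $h$, on each of which the rate is a constant in $[\varepsilon,\varepsilon X]$.*

*Proof.* Lagrange interpolation, evaluated at zero, gives
$$\sum_k\sigma_k=1,\qquad\sum_k\sigma_kx_k^l=0\quad(1\le l\le r).\tag{7}$$
For each block, independently of $\zeta$ and of the other blocks, draw $k$ with probability $|\sigma_k|/Z$. Set $\varepsilon_t=\varepsilon x_k$ and $y_t=\zeta\operatorname{sgn}\sigma_k$ throughout the block. Then $\mathbb E[\zeta y_t]=1/Z$.

The *record* of a block consists of its set of observed rounds and, if this set is nonempty, the common value of $y_t$. The empty record has the same probability under both signs. For a given record with $j\ge1$ observed rounds, the probabilities under the two signs differ by
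$$\pm\frac1Z\sum_k\sigma_k(\varepsilon x_k)^j(1-\varepsilon x_k)^{h-j}.$$
Expand this in powers of $\varepsilon x_k$. By (7), the powers up to $r$ cancel. Hence the total variation distance between the two laws of a record is at most
$$\sum_{l=r+1}^h\sum_{j=1}^l\binom hj\binom{h-j}{l-j}(\varepsilon X)^l\le\sum_{l>r}\binom hl(2\varepsilon X)^l\le\frac1{4K}.$$
Given $\zeta$ the records are independent, so the distance between the two laws of all records is at most $1/4$.

It remains to limit what the algorithm learns inside a block. Let $u'_t$ be the sign it would play, with the same internal randomization and the same earlier records, if nothing had yet been observed in the current block. By (6),
$$\mathbb P(u_t\ne u'_t)\le h\varepsilon\sum_k\frac{|\sigma_k|x_k}Z\le\frac1{8Z}.$$
The bound on the total variation gives $\mathbb E[\zeta u'_t]\le1/4$. Since $\zeta y_t$ is independent of $(\zeta,u'_t)$, we have $\mathbb E[u'_ty_t]=\mathbb E[\zeta u'_t]/Z\le1/(4Z)$. Therefore $\mathbb E[u_ty_t]\le1/(2Z)$, and $\mathbb EG\ge Kh/(4Z)$. □

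If the rate may jump to one, there is a cheaper construction.

**Lemma 2.** *For $0<\varepsilon\le1/2$ and every $m$ there is a $1/12$-hard segment of length $m$ whose rates equal $\varepsilon$, except in at most $16m\varepsilon$ rounds, where they equal 1.*

*Proof.* Given $\zeta$, generate the rounds independently. With probability $2/3$ let $y_t=\zeta$ and $\varepsilon_t=\varepsilon$. Otherwise let $y_t=-\zeta$, and let $\varepsilon_t$ be 1 with probability $\varepsilon/(1-\varepsilon)$ and $\varepsilon$ with the remaining probability.

A round of the second kind is observed with probability $2\varepsilon$. So each value of $y_t$ is seen with probability $2\varepsilon/3$, whatever $\zeta$ is. It follows that $u_t$ is independent of $(\zeta,y_t)$, and $\mathbb EG=m/6$.

The expected number of rounds with rate 1 is at most $2m\varepsilon/3$. If their number exceeds $16m\varepsilon$, reset all rates to $\varepsilon$. This happens with probability at most $1/24$, so it lowers $\mathbb EG$ by at most $m/12$. □

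To *insert* a segment after round $n$ means to use it in rounds $n+1,\dots,n+m$. Rounds not covered by a segment have rate $t^{-\beta}$ and zero losses.

**Lemma 3.** *For all large $n$ and all $\mu\in[n^\beta,n]$ there is a $1/68$-hard segment of length $m\in[\mu/2,\mu]$ with the following property. Inserted after round $n$, it satisfies (1), makes the rate increase at most $140\mu\psi_nn^{-\beta}$ times, and adds at most $140\mu\psi_n$ to the oscillation.*

*Proof.* Let $\varepsilon=n^{-\beta}$. All rates in the segment will be at least $\varepsilon$. Hence each increase adds at most $n^\beta$ to the oscillation, and the return to $t^{-\beta}$ adds nothing. For $\alpha=0$, use Lemma 2 with $m=\lfloor\mu\rfloor$.

For $\alpha>0$ let $r=\lceil\ln n\rceil$, and use Lemma 1 with the points $1,4,9,\dots,r^2$ and the additional point 2. The weight of the point $k^2$ has absolute value
$$\frac2{|k^2-2|}\prod_{\substack{1\le l\le r\\ l\ne k}}\frac{l^2}{|l^2-k^2|}=\frac2{|k^2-2|}\cdot\frac{2\,(r!)^2}{(r-k)!\,(r+k)!}\le\frac4{|k^2-2|}.$$
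These bounds sum to at most $4+4\sum_{k\ge2}1/(k^2-k)=8$. By (7), the weight of the point 2 has absolute value at most 9. Thus
$$Z\le17,\qquad\sum_k|\sigma_k|x_k\le18+8r\le17r.$$

Take $h=\lfloor n^\beta/(136r)\rfloor$ and $K=\lfloor\mu/h\rfloor\le n$. The first condition in (6) holds. So does the second, because $X=r^2$ and
$$\sum_{l>r}\frac{(2h\varepsilon r^2)^l}{l!}\le\sum_{l>r}\Big(\frac e{68}\Big)^l\le\frac{25^{-r}}{24}.$$
For large $n$ we have $n^\beta/(140\ln n)\le h\le\mu$. Therefore $Kh\in[\mu/2,\mu]$, and the rate increases at most $K\le140\mu n^{-\beta}\ln n$ times. Finally, $r^2n^{-\beta}\le(2n)^{-\alpha}$ for large $n$, which gives (1). □

We turn to the upper bound. The coefficients (4) alternate in sign, but their Poisson transform is a probability density with a small mean.

**Lemma 4.** *The function $\varphi(u)=e^{-u}\sum_ja_ju^j/j!$ is nonnegative, and*
$$\sum_ja_j=\int_0^\infty\varphi(u)\,du=1,\qquad\int_0^\infty u\varphi(u)\,du=\frac3{2d+3},\qquad1\le A\le9^{d+1}.$$

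*Proof.* The polynomial squared in (4) is the Laguerre polynomial $\mathcal L_d^{(2)}$. We use the standard identities [17, Section 5.1]
$$\mathcal L_d^{(2)}=\sum_{i=0}^d\mathcal L_i^{(1)}=\sum_{i=0}^d(d+1-i)\mathcal L_i^{(0)},$$
$$\int_0^\infty\mathcal L_i^{(0)}\mathcal L_j^{(0)}e^{-u}du=\delta_{ij},\qquad\int_0^\infty\mathcal L_i^{(1)}\mathcal L_j^{(1)}ue^{-u}du=(i+1)\delta_{ij}.$$
They show that the integrals of $(\mathcal L_d^{(2)})^2$ against $e^{-u}$ and $ue^{-u}$ are $\sum_{i=1}^{d+1}i^2$ and $\sum_{i=1}^{d+1}i$. This gives both integrals of $\varphi$, and termwise integration gives $\int\varphi=\sum_j a_j$. Finally, expanding the square and using $\binom ji\le2^j$,
$$A\le\Big(\sum_i2^i\binom{d+2}{i+2}\Big)^2\le\Big(\frac{3^{d+2}}4\Big)^2\le9^{d+1}.\qquad\square$$

In the next two lemmas, the rounds of one run are numbered $1,\dots,n$, and their rates are arbitrary numbers in $[\underline\varepsilon,\overline\varepsilon]\subseteq(0,1]$. We write $V=\sum_{t<n}|1/\varepsilon_{t+1}-1/\varepsilon_t|$. For the analysis we append independent variables $S_t$, $t>n$, with rate $\varepsilon_n$. They do not affect the actions in the run.

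**Lemma 5.** *The weights (5) are $(A,H)$-admissible, and*
$$\sum_{t\le n}(\varepsilon_t\mathbb E|w_t|-A)^+\le(2d+1)AV,\tag{8}$$
$$\sum_{t\le n}|\varepsilon_t\mathbb Ew_t-1|\le1+\Big(\frac3{2d+3}+4(d+1)^3A\overline\varepsilon\Big)V.\tag{9}$$

*Proof.* For fixed $s$, distinct observed rounds $t<s$ have distinct values of $C(t,s)$. So $\sum_{t<s}S_t|a_{C(t,s)}|\le A$. The weights of one batch involve fewer than $2H$ values of $s$, which proves (3).

For $t<s$ let $\pi_j(t,s)=\varepsilon_t\varepsilon_s\mathbb P(C(t,s)=j)$. This is the probability that $t$ and $s$ are observed with exactly $j$ observed rounds between them. We have
$$\sum_{s>t}\pi_j(t,s)=\varepsilon_t,\qquad\sum_{t\le v<s}\pi_j(t,s)\le j+1\quad\text{for every }v.\tag{10}$$
The equality holds because infinitely many rounds are observed almost surely. For the inequality, note that $t$ must be one of the last $j+1$ observed rounds up to $v$, and that $t$ determines $s$.

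For a sequence $f=(f_j)$ vanishing for $j>2d$, put $w_t^f=\sum_{s>t}f_{C(t,s)}$ and $\pi_f=\sum_jf_j\pi_j$. By (10),
$$\varepsilon_t\mathbb Ew_t^f-\sum_jf_j=\sum_{s>t}\pi_f(t,s)\Big(\frac1{\varepsilon_s}-\frac1{\varepsilon_t}\Big).$$
Writing the last difference as a telescoping sum gives
$$\sum_{t\le n}\Big|\varepsilon_t\mathbb Ew_t^f-\sum_jf_j\Big|\le V\Lambda_f,\qquad\text{where }\Lambda_f=\sup_v\sum_{t\le v<s}|\pi_f(t,s)|.\tag{11}$$
By (10), $\Lambda_f\le(2d+1)\sum_j|f_j|$. The choice $f_j=|a_j|$ proves (8), since then $|w_t|\le w_t^f$.

For $f=a$ we claim that
$$\Lambda_a\le\frac3{2d+3}+4(d+1)^3A\overline\varepsilon.\tag{12}$$
If $\overline\varepsilon=1$, this follows from the preceding bound. Otherwise, divide the half-line into consecutive cells $J_t$ of length $-\ln(1-\varepsilon_t)\ge\varepsilon_t$. Realize $S_t$ as the indicator that a unit Poisson process has a point in $J_t$.

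Fix $t<s$, $x\in J_t$ and $y\in J_s$, and let $\Pi$ be the number of points in $(x,y)$. Then $\Pi\ge C(t,s)$ and $\mathbb Ea_\Pi=\varphi(y-x)\ge0$. If $C(t,s)>2d$, both $a_\Pi$ and $a_{C(t,s)}$ vanish. Now condition on values of $S_{t+1},\dots,S_{s-1}$ whose sum is at most $2d$. We can have $\Pi\ne C(t,s)$ only if $J_t$ is occupied, or $J_s$ is occupied, or an occupied cell between them has a second point. Each of these at most $2d+2$ events has conditional probability at most $\overline\varepsilon$. Since $|a_j-a_{j'}|\le A$,
$$|\mathbb Ea_{C(t,s)}|\le\varphi(y-x)+(2d+2)A\overline\varepsilon\;\mathbb P(C(t,s)\le2d).$$
Average over $x$ and $y$, and multiply by $\varepsilon_t\varepsilon_s\le|J_t||J_s|$. This yields
$$|\pi_a(t,s)|\le\int_{J_t}\!\int_{J_s}\varphi(y-x)\,dy\,dx+(2d+2)A\overline\varepsilon\sum_{j\le2d}\pi_j(t,s).$$
Summed over $t\le v<s$, the integrals contribute at most $\int_0^\infty u\varphi(u)\,du$. Lemma 4 and (10) now give (12).

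It remains to account for the cutoff. We have $\mathbb P(C(t,s)\le2d)\le4^d\,\mathbb E2^{-C(t,s)}\le4^d(1-\underline\varepsilon/2)^{s-t-1}$, and so
$$\mathbb E|w_t^a-w_t|\le A\,4^d\,\frac2{\underline\varepsilon}\,e^{-\underline\varepsilon H/2}\le\frac1n.$$
Together with (11) and (12), this proves (9). □

**Lemma 6.** *Run Algorithm* Gap *with any $(A,H)$-admissible weights, and put*
$$e_t=|\varepsilon_t\mathbb Ew_t-1|+\frac{(\varepsilon_t\mathbb E|w_t|-A)^+}{A\ln^2n}.$$
*With probability at least $1-1/n$, for all $m\le n$,*
$$R_m\le2\gamma\sum_{t\le m}\sum_j\ell_{j,t}^2+\sum_{t\le m}(\ell_{I_t,t}-M)^++\frac2\eta\ln(2N^2n)+MH+M\sum_{t\le n}e_t.\tag{13}$$

*Proof.* Fix an expert $i$ and a batch $B_b\subseteq[1,n]$, and write $p_j=p_{j,b}$. For $t\in B_b$ let
$$g_t=\bar\ell_{I_t,t}-\bar\ell_{i,t},\quad\widetilde g_t=\sum_jp_jz_{j,t}-z_{i,t},\quad q_t=\sum_j\bar\ell_{j,t}^{\,2},\quad v_{j,t}=\frac{\bar\ell_{j,t}^{\,2}}{p_j+\gamma\bar\ell_{j,t}}.$$
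Let $\mathbb E_t$ denote expectation given the rounds before $t$. Direct calculation gives
$$\mathbb E_tz_{j,t}=\bar\ell_{j,t}-\gamma v_{j,t}\in[0,M],\qquad\mathbb E_tz_{j,t}^2\le v_{j,t}\le\frac M\gamma,\qquad\sum_jp_jv_{j,t}\le q_t.$$
Also $\widetilde g_t^{\,2}\le\sum_jp_jz_{j,t}^2+z_{i,t}^2$, because the $z_{j,t}$ are nonnegative. Consequently,
$$\mathbb E_t[g_t-\widetilde g_t]\le\gamma(q_t-v_{i,t}),\quad|\mathbb E_t\widetilde g_t|\le M,\quad\mathbb E_t\widetilde g_t^{\,2}\le\min\Big\{q_t+v_{i,t},\frac{2M}\gamma\Big\}.\tag{14}$$

Let $\mathbb E^b$ denote expectation given the rounds before $B_b$. With all sums taken over $t\in B_b$, define
$$X_b=\sum(g_t-2\gamma q_t),\qquad Y_b=\sum S_tw_t\widetilde g_t,\qquad U_b=\mathbb E^b\sum(q_t+v_{i,t}).$$
The variables $S_t$ and $w_t$ are independent of each other, and jointly independent of $\widetilde g_t$ and the earlier rounds. Thus $\mathbb E^b[S_tw_t\widetilde g_t]=\varepsilon_t\,\mathbb Ew_t\,\mathbb E^b\widetilde g_t$, and (14) gives
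$$\mathbb E^b[X_b-Y_b]\le-\gamma U_b+M\sum|\varepsilon_t\mathbb Ew_t-1|.$$
By the Cauchy–Schwarz inequality and (3), $Y_b^2\le2AH\sum S_t|w_t|\widetilde g_t^{\,2}$. The same independence and (14) give
$$\mathbb E^bY_b^2\le2A^2HU_b+\frac{4AHM}\gamma\sum(\varepsilon_t\mathbb E|w_t|-A)^+.$$
Since $|g_t|\le\sqrt{q_t}$ and $\gamma\sqrt{q_t}\le1$, we also have $\mathbb E^bX_b^2\le9HU_b$. Moreover, $|X_b|\le3H/\gamma$ and $|Y_b|\le2AH/\gamma$, so $|\eta X_b|$ and $|\eta Y_b|$ are at most $1/2$.

For $|x|,|y|\le1/2$,
$$\frac{e^x}{1+y}\le\frac{1+x+x^2}{1+y}=1+x-y+\frac{x^2-xy+y^2}{1+y}\le1+x-y+3(x^2+y^2).$$
Apply this with $x=\eta X_b$ and $y=\eta Y_b$. The total coefficient of $U_b$ is nonpositive, because $3\eta(9H+2A^2H)\le\gamma$. Also $12\eta AH/\gamma\le1/(A\ln^2n)$. Therefore
$$\mathbb E^b\left[\frac{\exp\big(\eta X_b-\eta M\sum_{t\in B_b}e_t\big)}{1+\eta Y_b}\right]\le1.$$

The ratio in brackets is determined by the end of batch $b+1$. So the successive products of these ratios, over the batches of one parity, form a nonnegative supermartingale. By the maximal inequality, they all stay below $2Nn$ with probability at least $1-1/(2Nn)$. The product of the denominators up to batch $b$ is $Np_{i,b+2}\le N$. On this event, every initial set of batches of the given parity satisfies
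$$\sum_bX_b\le\frac1\eta\ln(2N^2n)+M\sum_b\sum_{t\in B_b}e_t.$$
Take a union bound over the $N$ experts and the two parities, and add the bounds for the two parities. An incomplete last batch adds at most $MH$ to $\sum_{t\le m} g_t$. Finally, $\ell_{I_t,t}-\ell_{i,t}\le g_t+(\ell_{I_t,t}-M)^+$. □

We shall use the weights (5) with the following tuning. Suppose that the rates of the run lie between $\underline\varepsilon=n^{-\beta}/2$ and $\overline\varepsilon=n^{-\alpha/2}$. Let $d=\lfloor\tau\log_9n\rfloor$, where $\tau\in(0,\alpha/4]$ is a constant if $\alpha>0$, and $\tau=0$ if $\alpha=0$. Lemmas 4 and 5 then give
$$A\le9n^\tau,\qquad H=O(n^\beta\ln n),\qquad\sum_{t\le n}e_t\le1+O(V/\psi_n).\tag{15}$$

**Proof of Theorem 1.** Let $n'=\lfloor n/2\rfloor$ and $\mu=\min\{n',D/(140\psi_n)\}$. For large $n$ we have $\mu\ge(n')^\beta$. Insert the segment of Lemma 3 after round $n'$, with its losses multiplied by $(n')^{\nu/2}$. Every realization satisfies the constraints, and the expected regret is at least $(n')^{\nu/2}\mu/136$. Some realization attains at least this average. □

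**Proof of Theorem 2.** Let $M=n^{\nu/2}$. Play arbitrarily in the first $\lceil\sqrt n\rceil$ rounds, at a cost of at most $M\lceil\sqrt n\rceil$. Then run Algorithm Gap with horizon $n$, tuned as in (15), with
$$\tau=\frac{\min\{\alpha,\rho\}}4,\qquad\gamma=\frac{n^{-(1-\beta)/2}}{\sqrt NM}.$$
For the analysis, pad the run to length $n$ with zero losses, keeping the last rate.

In (13), the first term is $O(Mn^{(1+\beta)/2})$ and the second is zero. The third and fourth are $O(Mn^{(1+\beta)/2+2\tau}\ln^4n)$. By (2) and (15), the last is $O(M(n^\beta+D_n/\psi_n))$. The event on which (13) fails contributes at most $M$ to the expectation. □

## 5 Hannan consistency

Fix $0\le\nu<1$, $c>0$ and a nondecreasing function $\Delta\ge0$. We consider the environments that satisfy, surely and for all $n$,
$$\max_i\frac1n\sum_{t\le n}\ell_{i,t}^2\le cn^\nu,\qquad D_n\le\Delta(n).\tag{16}$$
The first condition is the growth assumption of Theorem 3 in [1]. The algorithm may know the parameters of the class, including $\Delta$, but not the rates.

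**Theorem 3.** *There is an algorithm that is Hannan consistent in all environments satisfying (1) and (16) if and only if*
$$\nu+\beta<1\qquad\text{and}\qquad\Delta(n)=o(n^{1-\nu}\psi_n).$$
*If either condition fails, there is $c_0>0$ with the following property. For every algorithm, the class contains an environment with deterministic losses in which $\limsup_nR_n/n\ge c_0$ almost surely.*

The next theorem shows that the exponent $1-\nu$ cannot be improved even if every rate is known to within, say, one percent.

**Theorem 4.** *Let $\Gamma>1$, and replace (1) by $t^{-\beta}\le\varepsilon_t\le\Gamma t^{-\beta}$. If an algorithm is Hannan consistent in all such environments satisfying (16), then*
$$\Delta(n)=O(n^{1-\nu+\xi})\qquad\text{for every }\xi>0.$$
*For $\nu=0$, this condition is also sufficient for such an algorithm to exist.*

*Remark 3.* (Known or monotone rates) Nonincreasing rates have $D_n=0$, so they need not be known. Known rates $\varepsilon_t\ge t^{-\beta}$ can be reduced to $t^{-\beta}$ by discarding observations at random. In both cases the exact range is $\nu+\beta<1$, whereas the parameters in Theorem 3 of [1] can be chosen only if $3\nu/2+\beta<1$. For known rates, implicit exploration [13] accounts for this improvement. Our main contribution is the condition on $\Delta$.

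*Remark 4.* (Number of jumps) Let $\nu+\beta<1$, and suppose that, instead of $D_n$, we bound the number of increases of the rate up to time $n$ by a nondecreasing $K(n)$. The exact condition becomes $K(n)=o(n^{1-\nu-\beta}\psi_n)$. Sufficiency follows from $D_n\le n^\beta K(n)$. For necessity, use the count of increases from Lemma 3 in the proof below.

The sufficiency proof uses (1) only for large $t$. So bounded losses can be learned when the rate switches $n^{1-\beta}\sqrt{\ln n}$ times between $t^{-\beta}$ and $2t^{-\beta}$, although only $O(n^{1-\beta})$ losses are observed.

*Remark 5.* (Limitations) The upper bounds require rates that do not react to the play. We have not optimized the dependence on $N$. For $0<\nu<1-\beta$ in the setting of Theorem 4, our results place the threshold between $n^{1-\nu}\ln n$ and $n^{1-\nu+o(1)}$, and do not determine it further.

## 6 Proof

The necessity parts of both theorems rest on one lemma, which turns hard segments into almost sure failure.

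**Lemma 7.** *Let $\kappa>0$ and $0<\theta\le\min\{1,c/2\}$. Suppose that for infinitely many $n$ there is a $\kappa$-hard segment, of length in $[\theta n^{1-\nu}/2,\theta n^{1-\nu}]$, whose insertion after round $n$ respects the prescribed bounds on the rates. Suppose also that either these insertions add nothing to the oscillation, or $\Delta$ is unbounded and they add at most $\Delta(n)/2$. Then for every algorithm there are deterministic rates and losses, satisfying those bounds and (16), for which*
$$\limsup_nR_n/n\ge\kappa\theta/8\qquad a.s.$$

*Proof.* Choose such times $n_1<n_2<\cdots$ with $n_1\ge3$ and $n_{j+1}\ge n_j^2$. In the second case, require also $\Delta(n_{j+1})\ge2\Delta(n_j)$. Insert independent segments after these rounds, and multiply the losses of the $j$th segment by $n_j^\nu$. For $n_j<t\le n_{j+1}$, every realization satisfies
$$\sum_{s\le t}\ell_{i,s}^2\le\theta\sum_{l\le j}n_l^{1+\nu}\le ct^{1+\nu},\qquad D_t\le\Delta(n_j)\le\Delta(t).$$
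For $t\le n_1$, both left-hand sides vanish. So (16) holds.

Let $m_j$ be the length of the $j$th segment, and $G^{(j)}$ its unscaled regret. Given the past, the algorithm faces a fresh $\kappa$-hard segment. Since $G^{(j)}\le m_j$, the event $G^{(j)}\ge\kappa m_j/2$ has conditional probability at least $\kappa/2$. By the conditional Borel–Cantelli lemma, it occurs infinitely often almost surely. Whenever it occurs,
$$R_{n_j+m_j}\ge n_j^\nu G^{(j)}-\sum_{l<j}n_l^\nu m_l\ge\frac{\kappa\theta n_j}4-\theta\sum_{l<j}n_l.$$
The last sum is $o(n_j)$, and $n_j+m_j\le2n_j$. Hence the claimed bound holds almost surely with respect to the segments and the play together. By Fubini's theorem, it holds almost surely for some fixed realization of the segments. □

**Proof of Theorem 3, necessity.** Suppose first that $\nu+\beta\ge1$, and let $\theta=\min\{1/4,c/2\}$. Keep the rates $t^{-\beta}$, and put $y_t=\zeta$ in the $m=\lfloor\theta n^{1-\nu}\rfloor$ rounds after $n$. Then $G\ge0$. Since $mn^{-\beta}\le1/4$, with probability at least $3/4$ none of these rounds is observed. Given this event, $G$ has mean $m/2$. So the segment is $3/8$-hard, and Lemma 7 applies.

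Now suppose that $\nu+\beta<1$ and $\Delta(n)\ne o(n^{1-\nu}\psi_n)$. Choose $0<\theta\le\min\{1,c/2\}$ such that
$$\Delta(n)\ge280\,\theta n^{1-\nu}\psi_n$$
for infinitely many $n$. For large $n$, the number $\mu=\theta n^{1-\nu}$ lies in $[n^\beta,n]$. Lemma 3 therefore supplies the segments required by Lemma 7. □

**Proof of Theorem 3, sufficiency.** Play arbitrarily in the first four rounds. For $n=4,8,16,\dots$, run Algorithm Gap afresh on rounds $n+1,\dots,2n$. By (2), the variation in this run is at most
$$\overline V_n=2\Delta(2n)+(2n)^\beta=o(n^{1-\nu}\psi_n).$$
Tune the weights as in (15) with $\tau=\min\{\alpha,1-\nu-\beta\}/4$, and set
$$\omega_n=\min\Big\{\ln n,\ \big(n^{1-\nu}\psi_n/\overline V_n\big)^{1/2}\Big\},\qquad M=n^\nu\omega_n,\qquad\gamma=\frac1{\sqrt NM}.$$
Note that $\omega_n\to\infty$.

Apply Lemma 6 conditionally on the first $n$ rounds. Since $(\ell-M)^+\le\ell^2/M$, the first two terms of (13) sum to at most
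$$(2\gamma+1/M)\,Nc\,(2n)^{1+\nu}=O(n/\omega_n).$$
The third and fourth terms are $O(n^{\nu+\beta+2\tau}\ln^5n)=o(n)$. The last is at most
$$M+O(M\overline V_n/\psi_n)=M+O(n/\omega_n)=o(n).$$

So, with probability at least $1-1/n$, the regret on every initial part of the run is bounded by one deterministic quantity of order $o(n)$. The failure probabilities are summable, so almost surely only finitely many runs fail. The regret $R_T$ is at most the sum of the regrets on the first four rounds and on the runs up to time $T$. As the lengths of the runs double, this sum is at most $o(T)$. □

**Proof of Theorem 4, necessity.** If $\nu+\beta\ge1$, the first construction in the proof of Theorem 3 already excludes consistency. So let $\nu+\beta<1$. If the condition on $\Delta$ fails, there is $\xi\in(0,\beta)$ with $\Delta(n)\ge n^{1-\nu+\xi}$ for infinitely many $n$.

Fix $r$ with $(r+1)\xi>1$, and fix any $r+1$ distinct points of $[1,\Gamma]$. Put
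$$\theta=\tfrac12\min\{1,c\},\qquad\varepsilon=n^{-\beta},\qquad h=\lceil n^{\beta-\xi}\rceil,\qquad K=\lfloor\theta n^{1-\nu}/h\rfloor.$$
Since $h\varepsilon\le2n^{-\xi}$ and $K\le n$, both conditions in (6) hold for large $n$. Lemma 1 gives a $1/(4Z)$-hard segment, with $Z$ independent of $n$. Its length $Kh$ lies in $[\theta n^{1-\nu}/2,\theta n^{1-\nu}]$ for large $n$, and it adds at most $Kn^\beta\le\theta n^{1-\nu+\xi}$ to the oscillation.

To respect the ceiling $\Gamma t^{-\beta}$ throughout the segment, we take the points in the smaller interval $[1,\sqrt\Gamma]$ and decrease $\theta$, if necessary, so that $1+\theta\le\sqrt\Gamma$. The estimates above remain valid. For $n<t\le(1+\theta)n$ we then have
$$t^{-\beta}\le\varepsilon_t\le\sqrt\Gamma\,n^{-\beta}\le\Gamma t^{-\beta}.$$
Lemma 7 applies. □

**Proof of Theorem 4, sufficiency for $\nu=0$.** We use the same runs as in Theorem 3, with different weights. Fix an integer $d\ge1$. The constants in $O(\cdot)$ and $o(\cdot)$ may depend on $d$, and $n$ is large. Put
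$$\overline\varepsilon=\Gamma n^{-\beta},\quad\xi=\frac{\min\{\beta,1-\beta\}}{4d},\quad h=\lceil n^{\beta-\xi}\rceil,\quad H=dh,\quad\lambda=h\overline\varepsilon.$$
Then $\lambda$ is of order $n^{-\xi}$, and $\varepsilon_t/\overline\varepsilon\in[1/(2\Gamma),1]$ throughout the run.

For a given $t$, let $T_l$ be the indicator that some round in $(t+(l-1)h,\,t+lh]$ is observed. Set $w_t=0$ if more than $d$ rounds in $(t,t+H]$ are observed. Otherwise set
$$w_t=\frac1{\overline\varepsilon}\sum_{j=0}^{d-1}\prod_{l=1}^j\Big(1-\frac{T_l}\lambda\Big).\tag{17}$$
The right-hand side is always at most $d\lambda^{1-d}/\overline\varepsilon=H\lambda^{-d}$ in absolute value. In each batch, at most $d+1$ of the products $S_tw_t$ are nonzero. So the weights are $(A,H)$-admissible with $A=d\lambda^{-d}$, and $\varepsilon_t\mathbb E|w_t|\le A$.

Let $x=\varepsilon_t/\overline\varepsilon$, and let $V_t$ be the total variation of $1/\varepsilon_s$ on $[t,t+H]$. On this interval, $|\varepsilon_s-\varepsilon_t|\le\overline\varepsilon^{\,2}V_t$. Hence $\mathbb ET_l/\lambda$ lies in $[0,1]$ and differs from $x$ by at most $\lambda+\overline\varepsilon V_t$. The event on which (17) is replaced by zero has probability at most $(d\lambda)^{d+1}$, so it changes $\varepsilon_t\mathbb Ew_t$ by $O(\lambda^2)$. Since the $T_l$ are independent,
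$$\varepsilon_t\mathbb Ew_t=x\sum_{j<d}(1-x)^j+O(\lambda+\overline\varepsilon V_t)=1-(1-x)^d+O(\lambda+\overline\varepsilon V_t).$$
We have $\sum_tV_t\le HV$, and $V=O(n^{1+\xi/2})$ by (2) and the assumption on $\Delta$. Therefore
$$\sum_te_t\le ne^{-d/(2\Gamma)}+O(\lambda n+\lambda V)=ne^{-d/(2\Gamma)}+o(n).$$

Apply Lemma 6 with $M=d$ and $\gamma=1/(\sqrt Nd)$. Since $A^2H=O(n^{(1+\beta)/2})$, the right-hand side of (13) is at most
$$\Big(\frac{6Nc}d+de^{-d/(2\Gamma)}\Big)n+o(n),$$
uniformly over the class. Choose $n_d$ such that the $o(n)$ term is at most $n/d$ for $n\ge n_d$. Let $d=d(n)$ tend to infinity so slowly that $n\ge n_{d(n)}$ for all large $n$. The bound for the run of length $n$ is then $o(n)$, and the proof ends as for Theorem 3. □
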